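\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Restore}{Restore}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[Nonconvex feasibility: Superlinear and optimal rates]
{Nonconvex set intersection problems:\\
One-term superlinear convergence\\
and the optimal rate of projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We seek a point in the intersection of finitely many super-regular sets in
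$\R^n$ using only projections, assuming only the local metric inequality. In
this setting Pang obtained arbitrarily fast linear convergence over blocks of
iterations whose length is exponential in $n$. We obtain Q-superlinear
convergence with blocks of length one, that is, with one projection onto each
set. The sets may be nonsmooth and the solutions need not be isolated. For
prox-regular sets, and in particular for convex sets, a second algorithm
reaches accuracy $\varepsilon$ with $O(\sqrt{n\log n\,\log(1/\varepsilon)})$
projections when the number of sets and the constant of the metric inequality
are fixed. We prove that every deterministic method needs
$\Omega(\sqrt{n\log(1/\varepsilon)})$ projections for small $\varepsilon$, even
for three convex sets.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $K_1,\dots,K_m\subset\R^n$ be closed sets with a common point. The
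\emph{set intersection problem} (SIP) asks for a point of
\[
K:=K_1\cap\dots\cap K_m .
\]
We consider methods whose only access to the sets is through projections, and we
count their work in \emph{rounds}. A round consists of at most one projection
onto each set, and the point projected may depend on the set. For instance, one
round evaluates the residual
\[
f(x):=\max_{1\le l\le m}d(x,K_l).
\]
Our only assumption on how the sets meet is the local metric inequality
$d(x,K)\le\beta f(x)$. It makes the classical projection methods converge
linearly on sufficiently regular sets. We ask how much faster a method can be.

\subsection{The convex SIP}

Pang \cite{Pang15a} stores the supporting halfspaces found by earlier
projections and projects onto their intersection. With enough halfspaces the
iterates satisfy $\|x_{i+\bar p}-\bar x\|/\|x_i-\bar x\|\to0$ for a large
integer $\bar p$, which is called multiple-term superlinear convergence. One
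term is known to suffice for smooth sets. The centralized
circumcentered-reflection method is superlinear for two convex sets with
differentiable boundaries and a common interior point \cite{BBIS24}, and
quadratic for $\mathcal C^2$ boundaries under an error bound \cite{Bel26}. We
know of no earlier bound of $o(\log(1/\varepsilon))$ rounds that holds uniformly
over all convex sets with given $n$, $m$ and $\beta$.

\subsection{The nonconvex SIP}

Lewis, Luke and Malick \cite{LLM09} introduced super-regular sets to prove
linear convergence of alternating projections. Pang \cite{Pang15b} extended the
halfspace method to these sets. The superlinear result there
\cite[Theorem 4.5]{Pang15b} is restricted to linearly regular intersections of
manifolds and of sets with at most one unit normal at each point. For general
super-regular sets with the local metric inequality, the halfspaces are relaxed
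by a parameter $\tau>0$, and \cite[Theorem 5.3]{Pang15b} gives
\begin{equation}\label{eq:pang}
\limsup_{i\to\infty}\frac{\|x_{i+\bar p}-\bar x\|}{\|x_i-\bar x\|}\le8\bar L\tau .
\end{equation}
Here each iteration is one round, $\bar L$ depends on $\beta$, and the
neighborhood of admissible starting points depends on $\tau$. The number
$\bar p$ is a covering number of the unit sphere, so it is exponential in $n$.
In \cite[Remark 5.4]{Pang15b} it is noted that no good rule for sending $\tau$
to zero is apparent, and \eqref{eq:pang} is judged hard to improve.

The closest later work is that of Charisopoulos and Davis \cite{CD24}. Applied
to the SIP, their bundle method spends up to $n$ rounds on each superlinear
step. It covers isolated solutions at which $f$ is semismooth. For nonisolated
solutions it requires $|f(x)+\ip{v}{y-x}|\le C\|y-x\|^{1+\eta}$ for generalized
gradients $v$ at $x$ and \emph{all} nearby $y\in K$. This condition yields
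convergence of order $1+\eta$, but it fails already at the boundary of a
halfspace. Other Newton-type methods \cite{SS16,XWTT25,ZC26} are quadratic for
structured sets, and use tangent spaces or derivatives as well as projections.

\subsection{Contributions of this paper}

In Section \ref{sec:super} we replace $\bar p$ by $1$ and the right side of
\eqref{eq:pang} by $0$, for the same class of problems. Let $R_j$ be the largest
distance to the limit $\bar x$ of a point projected in round $j$. For Pang's
algorithm this is the quantity $\|x_j-\bar x\|$ in \eqref{eq:pang}. Theorem
\ref{thm:super} gives an algorithm that stores $O(n+m)$ vectors and satisfies
\[
R_{j+1}/R_j\to0 .
\]

In Section \ref{sec:local} we give an explicit rate for a class that includes
all convex and all prox-regular sets. By Theorem \ref{thm:rate}, a second
algorithm reaches accuracy $\varepsilon$ in
\[
O\Big(\beta\sqrt{mn\log(2n\beta)\log(1/\varepsilon)}\Big)
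\]
rounds, so its error after $j$ rounds decays like $\exp(-cj^2)$. In Section
\ref{sec:lower} we show that the dependence on $\varepsilon$ is optimal among
deterministic methods, and that the dependence on $n$ is optimal up to a factor
$\sqrt{\log n}$. Both algorithms take $\beta$ as input, just as $\bar p$ in
\eqref{eq:pang} is chosen in terms of $\beta$. Neither needs a modulus of
super-regularity.

Both algorithms rest on one observation. If the current point is shifted along
an average of approximate normals before it is projected, then all of these
normals nearly support the set at the projection. Thus one projection updates
the positions of many hyperplanes at once.

Several ingredients come from earlier work. The use of normals in the relative
interior of a normal cone is familiar from the identification of active
constraints \cite{BM88}. Newton steps built from collected hyperplanes appear in
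\cite{Pang15b,CD24}, and \cite{CD24} couples them with a linearly convergent
fallback, as we do. Section \ref{sec:local} applies the center of gravity method
\cite{Lev65,New65} to normal vectors, and bounds the number of bad steps by a
volume argument of the kind used in contextual search \cite{LPV18,GGK21}. The
lower bound uses a resisting oracle in the sense of \cite{NY83}.

\subsection{Notation}

The closed ball of radius $r$ about $x$ is $\Ball(x,r)$, the set of points of
$C$ nearest to $x$ is $P_C(x)$, and the limiting normal cone to $C$ at $y$ is
$N_C(y)$. Logarithms are natural. We often use that $f$ is $1$-Lipschitz.

\section{Preliminaries}

For a closed set $C$, the mapping $N_C$ has closed graph, and $q-p\in N_C(p)$
whenever $p\in P_C(q)$.

\begin{defn}\label{def:super}
(Super-regularity \cite[Proposition 4.4]{LLM09}) A closed set $C$ is
\emph{super-regular} at $\bar x\in C$ if for each $\delta>0$ there is a
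neighborhood $V$ of $\bar x$ with
\begin{equation}\label{eq:super}
\ip{v}{z-y}\le\delta\|v\|\|z-y\|\quad\text{for all }y,z\in C\cap V,\ v\in N_C(y).
\end{equation}
\end{defn}

Such a set is Clarke regular at $\bar x$ \cite[Corollary 4.5]{LLM09}, so
$N_C(\bar x)$ is a closed convex cone.

\begin{defn}
(Local metric inequality) The sets $K_l$ satisfy the \emph{local metric
inequality} at $x^*\in K$ with constant $\beta\ge1$ if $x^*$ has a neighborhood
$V$ with
\begin{equation}\label{eq:lmi}
d(x,K)\le\beta f(x)\quad\text{for all }x\in V.
\end{equation}
We call a set $V$ \emph{$\delta$-good} if \eqref{eq:lmi} holds and
\eqref{eq:super} holds for each $C=K_l$.
\end{defn}

Let $\Restore(y,\eta)$ be the output of the following procedure: starting at
$y$, replace the current point by a projection onto a farthest set until the
residual is at most $\eta$. Its analysis is standard; compare
\cite[Lemma 5.2]{Pang15b}.

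\begin{lem}\label{lem:restore}
(Restoration) Let $0<\eta\le\mu$ and $f(y)\le\mu$, and let
$\Ball(y,4\beta^2\mu)$ be $\frac1{8\beta}$-good. Then $\Restore(y,\eta)$ lies in
this ball and is found in at most $2+4\beta^2\log(\beta\mu/\eta)$ rounds.
\end{lem}

\begin{proof}
We show that every point $x$ visited satisfies
$\|x-y\|+4\beta d(x,K)\le4\beta^2\mu$. This holds for $x=y$. Suppose it holds
for $x\notin K$. Let $D=d(x,K)$, let $\hat x\in P_K(x)$, and let $p$ be the next
point. Both $p$ and $\hat x$ are within $D$ of $x$, so they lie in the ball.
Since $D\le\beta f(x)$,
\begin{align*}
\|p-\hat x\|^2&=D^2-f(x)^2+2\ip{x-p}{\hat x-p}\\
&\le D^2-f(x)^2+\frac{f(x)D}{2\beta}\le D^2-\frac{f(x)^2}{2}.
\end{align*}
Hence $d(p,K)\le D-\frac{f(x)}{4\beta}\le(1-\frac1{4\beta^2})D$. As
$\|p-x\|=f(x)$, the induction continues. After $j$ steps the residual is at most
$\beta\mu\exp(-j/(4\beta^2))$, which gives the count.
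\end{proof}

For a closed convex cone $N$ we have
\begin{equation}\label{eq:cone}
\ip{P_N(h)}{h}=\|P_N(h)\|^2,\qquad
\|P_N(h)\|=\max_{v\in N,\ \|v\|\le1}\ip{v}{h}.
\end{equation}
In particular, $h\mapsto\|P_N(h)\|$ is sublinear.

\begin{lem}\label{lem:expand}
(First order behavior of projections) Let $C$ be super-regular at $\bar x$, and
let $N=N_C(\bar x)$. As $h\to0$, uniformly over $p\in P_C(\bar x+h)$,
\[
\bar x+h-p=P_N(h)+o(\|h\|).
\]
\end{lem}

\begin{proof}
Let $0\ne h_j\to0$ and $p_j\in P_C(\bar x+h_j)$, so that
$\|p_j-\bar x\|\le2\|h_j\|$. Pass to a subsequence along which
$h_j/\|h_j\|\to u$ and $(p_j-\bar x)/\|h_j\|\to g$. It suffices to show that
$\nu:=u-g$ equals $P_N(u)$. The vector $\nu$ is a limit of normals at the points
$p_j$, so $\nu\in N$. Applying \eqref{eq:super} with $y=\bar x$ gives
$\ip{v}{g}\le0$ for all $v\in N$, and applying it with $y=p_j$ gives
$\ip{\nu}{g}\ge0$. Thus $\ip{u-\nu}{v-\nu}\le0$ for all $v\in N$, as required.
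\end{proof}

We also need the following classical inequality.

\begin{prop}\label{prop:grun}
(Gr\"unbaum \cite{Gru60}) If $E\subset\R^n$ is a convex body with centroid $w$,
and $g\ne0$, then
$\vol\{v\in E:\ip{v}{g}\le\ip{w}{g}\}\le(1-\exp(-1))\vol E$.
\end{prop}

\section{One-term superlinear convergence for super-regular SIP}\label{sec:super}

The algorithm of this section runs in phases. A phase selects at most $n$
normals and then takes Newton steps until one of two tests fails. For $s>0$ we
write
\[
\nu_l(x,s,u):=(x+su-p)/s,\qquad\text{where }p\in P_{K_l}(x+su).
\]
This is a normal to $K_l$ at $p$, of length at most $\|u\|+f(x)/s$. When a
projection is not unique, any choice is allowed.

\begin{algorithm}\label{alg:newton}
(Newton method with shifted projections) Let $B=10\beta^2$ and
$\theta=1/(4B\sqrt n)$. The first phase begins at $x_0$. A phase beginning at
$y$ runs as follows.

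\textbf{Step 1:} Let $t=f(y)$, and stop if $t=0$. Set $x=\Restore(y,t^3)$.

\textbf{Step 2:} Build a list $(u_1,l_1),\dots,(u_k,l_k)$, initially empty, and
write $W=\operatorname{span}\{u_1,\dots,u_k\}$. Take an orthonormal basis of
$W^\perp$, and compute $\nu=\nu_l(x,t,b)$ for every $l$ and every $b$ such that
$b$ or $-b$ is in the basis. If $\ip{\nu}{b}\ge\theta^2$ for one of these,
append that pair $(\nu,l)$ and repeat with the new $W$. Otherwise the list is
complete. Let $\sigma$ be the smallest among $1$ and the $k$ singular values of
$[u_1,\dots,u_k]$, and set
\[
\kappa=4Bn/\sigma,\qquad\Lambda=\kappa^6,\qquad s=t^2,\qquad
v_i=u_i\quad(1\le i\le k).
\]

\textbf{Step 3:} For each $l$, let $w_l$ be the mean of the $v_i$ with $l_i=l$
(zero if there are none), and find $p_l\in P_{K_l}(x+sw_l)$. Set
\[
\rho=\max_l\|p_l-x\|,\qquad s_+=\Lambda\rho .
\]
Stop if $\rho=0$. If $s_+>s/2$, begin a new phase at $x$.

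\textbf{Step 4:} Find $x_+\in x+W$ such that $\ip{v_i}{x_+-p_{l_i}}=0$ for
$1\le i\le k$. If $k\ge1$, take the next index $i$ in cyclic order and replace
$v_i$ by $\nu_{l_i}(x_+,\sqrt{ss_+},u_i)$. If now $\|v_i-u_i\|>1/\kappa$, begin
a new phase at $x_+$. Otherwise set $(x,s)\leftarrow(x_+,s_+)$ and go to Step 3.
\end{algorithm}

We call the successive values of $x$ and $x_+$ the \emph{centers}. Steps 3 and 4
take one round each. Since $f(x)\le\rho$, the algorithm stops only at a point of
$K$. The reason for the shift in Step 3 is the following inequality.

\begin{lem}\label{lem:shift}
(One projection places many hyperplanes) Let $v_1,\dots,v_k$ have mean $w$. Let
$x,\bar x,p\in\R^n$ and $s>0$, and put $\nu=(x+sw-p)/s$, $g=p-\bar x$ and
$e=\|x-\bar x\|$. Suppose $\omega\ge0$ satisfies
\begin{equation}\label{eq:omega}
\ip{v_i}{g}\le\omega\|g\|\ \text{ for all }i,\qquad
\ip{\nu}{g}\ge-\omega\|g\| .
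\end{equation}
Then
\[
\frac1k\sum_{i=1}^k|\ip{v_i}{g}|+\frac{\|g\|^2}{s}
\le\Big(3\omega+\frac es\Big)\|g\| .
\]
For $k=0$ and $w=0$, the same holds with the first term omitted.
\end{lem}

\begin{proof}
The first condition gives $|\ip{v_i}{g}|\le-\ip{v_i}{g}+2\omega\|g\|$. Average
over $i$, and use
\[
-\ip{w}{g}=-\ip{\nu}{g}+\frac{\ip{x-\bar x-g}{g}}{s}
\le\omega\|g\|+\frac{e\|g\|-\|g\|^2}{s}.\qedhere
\]
\end{proof}

We come to the first main result.

\begin{thm}\label{thm:super}
(One-term superlinear convergence) Suppose the local metric inequality holds at
$x^*\in K$ with constant $\beta$, and each $K_l$ is super-regular at all points
of $K$ near $x^*$. Let $x_0$ be close enough to $x^*$. Then Algorithm
\ref{alg:newton} either stops at a point of $K$, or has finitely many phases and
its centers converge to some $\bar x\in K$. In the second case, the largest
distance $R_j$ from $\bar x$ to a point projected in round $j$ satisfies
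\[
\lim_{j\to\infty}R_{j+1}/R_j=0 .
\]
\end{thm}

\begin{proof}
Take $x_0$ so close to $x^*$ that $f(x_0)\le1/4$, the ball $\Ball(x_0,Bf(x_0))$
is $\frac1{8\beta}$-good, and the sets are super-regular at all points of $K$ in
this ball.

Consider a phase with $t\le1/4$ and $\Ball(y,Bt)\subset\Ball(x_0,Bf(x_0))$.
Lemma \ref{lem:restore} applies to Step 1. Each $u_i$ has length at most
$1+t^2$, and has distance at least $\theta^2$ from the span of its predecessors.
So $k\le n$, the product of the singular values is at least $\theta^{2k}$, and
each of them is at most $2\sqrt n$. Hence $\sigma\ge(\theta^2/(2\sqrt n))^n$.
Therefore $\kappa$ and $\Lambda$ are bounded above independently of the phase.
Also $\kappa\ge4B\ge40$.

Whenever Step 3 is entered, $\|v_i-u_i\|\le1/\kappa$ and thus $\|v_i\|\le2$. For
every $h\in\R^n$,
\[
\sigma\|P_W(h)\|\le\sum_i|\ip{u_i}{h}|
\le\sum_i|\ip{v_i}{h}|+\frac{\sigma}{4B}\|h\| .
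\]
It follows that
\begin{equation}\label{eq:cond}
\|h\|\le2B\|P_W(h)\|\quad\text{implies}\quad
\|h\|\le\frac\kappa n\sum_i|\ip{v_i}{h}| .
\end{equation}
This applies to all $h\in W$. So the square system in Step 4 has a unique
solution, and
\begin{equation}\label{eq:step}
\|x_+-x\|\le2\kappa\rho,\qquad f(x_+)\le3\kappa\rho\le s_+\le s/2 .
\end{equation}
After Step 1 the center therefore travels at most $t^2$ in the phase, and it
stays within $4\beta^2t+t^2\le Bt/2$ of $y$. If the next phase begins at $y'$,
then $f(y')\le t^3+t^2\le2t^2\le t/2$, so $\Ball(y',Bf(y'))\subset\Ball(y,Bt)$.
By induction, all of the above holds in every phase.

Assume from now on that the algorithm does not stop. Then the centers converge to
a point $\bar x$ and their residuals tend to zero. Thus $\bar x\in K$, and
\begin{equation}\label{eq:start}
\|y-\bar x\|\le Bf(y)\quad\text{whenever a phase begins at }y.
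\end{equation}
Write $N_l=N_{K_l}(\bar x)$, $e=\|x-\bar x\|$ and $e_+=\|x_+-\bar x\|$. For each
execution of Step 3, let $\omega\ge0$ be the least number such that, for every
$l$, \eqref{eq:omega} holds with $p=p_l$ and the vectors $v_i$ having $l_i=l$.

\medskip
\textbf{Claim 1:} $\omega\to0$ along the run.

Either $t\to0$, or there is a last phase, in which $s\to0$ and each $v_i$ is
renewed once in every $k$ executions of Step 4. In both cases the points being
projected tend to $\bar x$, and so do their projections. Hence the vectors $v_i$
in use are bounded normals at points tending to $\bar x$, and
$d(v_i,N_{l_i})\to0$. Since $f(x)\le s$, the normal $(x+sw_l-p_l)/s$ at $p_l$
has length at most $3$. The claim now follows from \eqref{eq:super}, applied
with $(y,z)=(\bar x,p_l)$ and with $(y,z)=(p_l,\bar x)$.

\medskip
We record two consequences of Lemma \ref{lem:shift}. First,
$\|p_l-\bar x\|\le e+3\omega s$, so
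\begin{equation}\label{eq:rho}
s_+/s\le\Lambda(2e/s+3\omega).
\end{equation}
Second, in Step 4 we have $\ip{v_i}{x_+-\bar x}=\ip{v_i}{p_{l_i}-\bar x}$ before
the renewal, and $\|p_l-\bar x\|\le\rho+e$. So if $h=x_+-\bar x$ satisfies the
premise of \eqref{eq:cond}, then
\begin{equation}\label{eq:newton}
e_+\le\kappa(3\omega+e/s)(\rho+e).
\end{equation}

\textbf{Claim 2:} There are finitely many phases.

Suppose not. We write $o(1)$ for terms that vanish as the index of the phase
grows. Let the phase under consideration end at $y'$. By \eqref{eq:start}
applied to $y'$, the center in Step 2 is within $(1+2B)t^2$ of $\bar x$. Lemma
\ref{lem:expand} gives $\nu_l(x,t,b)=P_{N_l}(b)+o(1)$ throughout Step 2. By
\eqref{eq:cone}, the vectors $b$ from the final basis of $W^\perp$, with either
sign, satisfy $\|P_{N_l}(b)\|\le\theta+o(1)$. By sublinearity,
\[
\|P_{N_l}(h)\|\le\|P_W(h)\|+(\sqrt n\,\theta+o(1))\|h\|
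\quad\text{for all }h\text{ and }l .
\]
Take $h=y'-\bar x$. Then \eqref{eq:start} and Lemma \ref{lem:expand} give
\[
\|h\|\le Bf(y')\le B\|P_W(h)\|+(\tfrac14+o(1))\|h\| .
\]
So in all late phases, $y'-\bar x$ satisfies the premise of \eqref{eq:cond}.

A late phase cannot end at the first execution of Step 3. Indeed, in that case
$y'=x$, so $e\le Bt^3=o(s)$, and \eqref{eq:rho} gives $s_+/s=o(1)$. Hence $y'$
is the point $x_+$ from the last execution of Step 4. For this execution,
\eqref{eq:start} and \eqref{eq:step} give
\[
e\le e_++2\kappa\rho\le(3B+2)\kappa\rho\le\kappa^2\rho,
\qquad\text{so}\qquad \frac es\le\frac{\kappa^2}{2\Lambda}.
\]
Then \eqref{eq:newton} yields
\[
\frac{e_+}{s_+}\le
\kappa\Big(3\omega+\frac{\kappa^2}{2\Lambda}\Big)\frac{2\kappa^2}{\Lambda}
=\frac1{\kappa\Lambda}+o(1).
\]
By Lemma \ref{lem:expand}, the renewed normal is
\[
v_i=P_{N_{l_i}}\Big(u_i+\frac{x_+-\bar x}{\sqrt{ss_+}}\Big)+o(1).
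\]
Since $d(u_i,N_{l_i})=o(1)$, we get $\|v_i-u_i\|\le e_+/s_++o(1)<1/\kappa$. So
the test in Step 4 is passed. At the following execution of Step 3, the right
side of \eqref{eq:rho} is at most $2/\kappa+o(1)<1/2$, so that test is passed
too. Step 4 is then executed again, which is a contradiction.

\medskip
\textbf{Claim 3:} In the last phase, $e/s\to0$ and $s_+/s\to0$.

All the remaining moves of the center lie in $W$. So $x_+-\bar x\in W$, and
\eqref{eq:newton} holds at every execution of Step 4. The number
$\rho=s_+/\Lambda$ is at least halved each time, so $e\le4\kappa\rho$ by
\eqref{eq:step}. Therefore
\[
\frac{e_+}{s_+}\le\frac{5\kappa^2}{\Lambda}\Big(3\omega+\frac es\Big)
\le\frac12\Big(3\omega+\frac es\Big).
\]
Claim 1 gives $e/s\to0$, and then \eqref{eq:rho} gives $s_+/s\to0$.

\medskip
In the last phase $k\ge1$, since otherwise $x=\bar x$ and $\rho=0$. Moreover
$\|w_l\|\le2$ for all $l$, and $\|w_{l_1}\|\ge\sigma/\sqrt n-1/\kappa>0$. By
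Claim 3, the numbers $R_j$ for a late Step 3, the following Step 4 and the next
Step 3 are within fixed positive factors of $s$, $\sqrt{ss_+}$ and $s_+$
respectively. Both ratios $R_{j+1}/R_j$ are thus $O(\sqrt{s_+/s})$, which tends
to zero.
\end{proof}

\begin{rem}
(On the hypotheses) Super-regularity at points near $x^*$ is also used for
\eqref{eq:pang}. It is a standing assumption in \cite[Section 2]{Pang15b}, and
the proof of \cite[Theorem 5.3]{Pang15b} applies it at the limit $\bar x$.
Theorem \ref{thm:cuts} below needs super-regularity at $x^*$ alone.
\end{rem}

\section{An algorithm that localizes the normal cones}\label{sec:local}

Theorem \ref{thm:super} gives no explicit rate, since the normals at nearby
points can approach $N_{K_l}(\bar x)$ arbitrarily slowly, even for convex sets.
The next algorithm keeps a convex body $E_l$ containing all the unit normals of
$K_l$ near the current point. In each iteration, either the bound on the
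residual drops sharply or one of these bodies loses a fixed fraction of its
volume. Put
\[
\Gamma=8\beta^2,\qquad\gamma=\frac1{200n\Gamma},\qquad
Q=3+4\beta^2\log(\beta/\gamma).
\]

\begin{algorithm}\label{alg:cut}
(Localization of normals) The input is $\tau\in(0,\frac12]$, a point $x$, and a
positive number $r\ge f(x)$. Let $\alpha=\gamma\tau$, and set $E_l=\Ball(0,1)$
for all $l$.

\textbf{Step 1:} Let $s=\Gamma r/\alpha$. For each $l$, let $w_l$ be the
centroid of $E_l$, and find $p_l\in P_{K_l}(x+sw_l)$. Define
\[
\phi(z)=\max_l\max_{v\in E_l}\ip{v}{z-p_l}.
\]

\textbf{Step 2:} Let $(z,\mu)$ minimize $\mu$ over the compact convex set given
by
\begin{equation}\label{eq:sub}
\phi(z)\le\mu/2,\qquad\|z-x\|\le\Gamma(r-\mu),\qquad\mu\ge\tau r/2 .
\end{equation}
If this set is empty, put $(z,\mu)=(x,r)$.

\textbf{Step 3:} If $\mu\le\tau r$, set $(x_+,r_+)=(z,\mu)$, and call the
iteration \emph{fast}. Otherwise call it a \emph{cut}, and set $r_+=\gamma\mu$
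and $x_+=\Restore(z,r_+)$. In a cut, also choose an index $l$ attaining the
maximum in $\phi(x_+)$, and set
\[
E_l\leftarrow\{v\in E_l:\ip{v}{p_l-x_+}\le4\Gamma r_+\}.
\]

\textbf{Step 4:} Set $(x,r)\leftarrow(x_+,r_+)$, and go to Step 1.
\end{algorithm}

\begin{thm}\label{thm:cuts}
(Few iterations are cuts) Suppose $\Ball(x,3\Gamma r/\alpha)$ is
$(\alpha^2/6)$-good for the initial pair $(x,r)$. Then every iteration of
Algorithm \ref{alg:cut} satisfies
\begin{equation}\label{eq:nest}
f(x_+)\le r_+\le r/2,\qquad\|x_+-x\|\le\Gamma(r-r_+).
\end{equation}
There are at most $10mn\log(1/\alpha)$ cuts, and each takes at most $Q$ rounds.
Every other iteration takes one round and has $r_+\le\tau r$.
\end{thm}

\begin{proof}
Let $\delta=\alpha^2/6$, so that $6\delta s=\Gamma\alpha r$. We prove
\eqref{eq:nest} by induction, together with these properties of each $E_l$:
\begin{itemize}
\item[(a)] $E_l$ contains all $v\in N_{K_l}(y)$ with $\|v\|\le1$ and
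$y\in K_l\cap\Ball(x,3\Gamma r)$;
\item[(b)] $E_l$ contains $\Ball(0,\alpha^2)$.
\end{itemize}
Both hold at the start. By \eqref{eq:nest}, for each fixed $c\ge\Gamma$ the
successive balls $\Ball(x,cr)$ are nested. So the current ball $\Ball(x,3s)$ is
$\delta$-good. Since $\|w_l\|\le1$, we have $\|x+sw_l-p_l\|\le s+r\le2s$, and
hence $p_l\in\Ball(x,3s)$. For $y\in K_l\cap\Ball(x,3\Gamma r)$ we have
$\|y-p_l\|\le6s$, and \eqref{eq:super} gives
\begin{align}
\ip{v}{p_l-y}&\le\Gamma\alpha r
\quad\text{for all }v\in N_{K_l}(y)\text{ with }\|v\|\le1,\label{eq:sr1}\\
\ip{x+sw_l-p_l}{y-p_l}&\le2s\,\Gamma\alpha r .\label{eq:sr2}
\end{align}

\textbf{Claim 1:} $f(z)\le\mu$.

This is clear if \eqref{eq:sub} is infeasible. Otherwise, suppose $z\notin K_l$.
Let $y\in P_{K_l}(z)$ and $v=(z-y)/\|z-y\|$. Then
$\|y-x\|\le2\|z-x\|+r\le3\Gamma r$, so $v\in E_l$ by (a). By \eqref{eq:sr1},
\[
d(z,K_l)=\ip{v}{z-p_l}+\ip{v}{p_l-y}\le\phi(z)+\Gamma\alpha r
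\le\frac\mu2+\frac{\tau r}{200n}\le\mu .
\]
This proves the claim, and completes the induction for a fast iteration.

\medskip
Now consider a cut, so that $\mu>\tau r$ and $r_+>\alpha r$. The ball
$\Ball(z,\Gamma\mu/2)$ lies in $\Ball(x,\Gamma r)$, so Lemma \ref{lem:restore}
applies. It shows that the iteration takes at most $Q$ rounds, and that
\[
\|x_+-x\|\le\Gamma(r-\mu)+\Gamma\mu/2=\Gamma(r-\mu/2).
\]
This gives \eqref{eq:nest}. It also shows that $(x_+,\mu/2)$ satisfies the last
two constraints in \eqref{eq:sub}. By the choice of $\mu$ it violates the first,
that is, $\phi(x_+)>\mu/4$.

Let $l$ be the index chosen in Step 3. Put $g=p_l-x_+$ and
$\xi=4\Gamma r_+=\mu/(50n)$, and let $E_l$ denote the body before the cut. Then
\begin{equation}\label{eq:deep}
a:=\min_{v\in E_l}\ip{v}{g}<-\mu/4 .
\end{equation}
If $y\in K_l\cap\Ball(x_+,3\Gamma r_+)$ and $v\in N_{K_l}(y)$ with $\|v\|\le1$,
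then \eqref{eq:sr1} gives $\ip{v}{g}\le\Gamma\alpha r+3\Gamma r_+\le\xi$. So (a)
is preserved. Since $\|g\|\le4s$, we have
$\alpha^2\|g\|\le4\Gamma\alpha r\le\xi$. So (b) is preserved, and the induction
is complete.

\medskip
\textbf{Claim 2:} A cut multiplies $\vol E_l$ by at most $\exp(-1/5)$.

Let $y\in P_{K_l}(x_+)$. Then $\|y-x_+\|\le r_+$, and $\|y-x\|\le\Gamma r$ by
\eqref{eq:nest}. From \eqref{eq:sr2} and the inequality
$\ip{p_l-x}{y-p_l}\le\|y-x\|^2/4$, we obtain
\[
-\ip{w_l}{g}\le r_++\ip{w_l}{y-p_l}
\le r_++\frac{\Gamma^2r^2}{4s}+2\Gamma\alpha r
=r_++\frac94\Gamma\alpha r\le\xi .
\]
Consider the homothety centered at a minimizer in \eqref{eq:deep} with ratio
$\lambda=(|a|-\xi)/(|a|+\xi)$. It maps $\{v\in E_l:\ip{v}{g}\le\xi\}$ into
\[
\{v\in E_l:\ip{v}{g}\le-\xi\}\subset\{v\in E_l:\ip{v}{g}\le\ip{w_l}{g}\}.
\]
Also $1/\lambda\le1+2\xi/(\mu/4-\xi)\le1+\frac1{4n}$. By Proposition
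\ref{prop:grun}, the volume is multiplied by at most
$\exp(1/4)(1-\exp(-1))<\exp(-1/5)$. This proves the claim.

\medskip
By (b), the volume of $E_l$ never falls below $\alpha^{2n}$ times its initial
value. So each of the $m$ bodies is cut at most $10n\log(1/\alpha)$ times.
\end{proof}

A smaller $\tau$ means fewer fast iterations and more cuts. To balance the two
we use a quantitative form of super-regularity: for some $M\ge0$, some
$\eta>0$ and some neighborhood $V$ of $x^*$,
\begin{equation}\label{eq:holder}
\ip{v}{z-y}\le M\|v\|\|z-y\|^{1+\eta}
\quad\text{for all }l,\ y,z\in K_l\cap V,\ v\in N_{K_l}(y).
\end{equation}
Convex sets satisfy this with $M=0$, and sets that are prox-regular at $x^*$
satisfy it with $\eta=1$ \cite{PRT00}. The inequality is one-sided, and does not
require smooth boundaries.

\begin{thm}\label{thm:rate}
(Square root of the logarithm) Let $A=mnQ$, so that
$A=O(mn\beta^2\log(2n\beta))$.
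\begin{itemize}
\item[(a)] Suppose \eqref{eq:holder} and the local metric inequality hold at
$x^*\in K$. There is a rule for restarting Algorithm \ref{alg:cut}, depending
only on $m$, $n$ and $\beta$, with the following property. If $x_0$ is close
enough to $x^*$, the iterates converge to some $\bar x\in K$, and for every
$\varepsilon\in(0,\frac12]$ they stay in $\Ball(\bar x,\varepsilon)$ after at
most $70\sqrt{A\log(1/\varepsilon)}$ rounds.
\item[(b)] Suppose the sets are convex and \eqref{eq:lmi} holds with $V=\R^n$.
For any $x_0\in\R^n$ and $\varepsilon\in(0,1)$, a point with
$f(x)\le\varepsilon f(x_0)$ can be found in at most
$11\sqrt{A\log(1/\varepsilon)}+10A\log(2/\gamma)+2$ rounds.
\end{itemize}
\end{thm}

\begin{proof}
We spend one round on $r_0=f(x_0)$, and may assume $r_0>0$.

(a) We proceed in stages, the first starting from $(x_0,r_0)$. A stage starting
from $(x,r)$, with $L=\log(1/r)$, runs Algorithm \ref{alg:cut} afresh with
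$\tau=\exp(-\sqrt{L/A})$ until $r\le\exp(-4L)$. If $r_0$ is small enough, then
$r_0\le\Gamma^{-2}$, and for all $L\ge\log(1/r_0)$ we have
\[
\tau\le\gamma,\qquad3\Gamma\exp(-L)/\tau^2\le\exp(-L/2),\qquad
M\big(2\exp(-L/2)\big)^\eta\le\tau^4/6 .
\]
In particular $\alpha\ge\tau^2$. By \eqref{eq:nest} for the earlier stages, a
stage starts in $\Ball(x_0,\Gamma r_0)$. So for $x_0$ close to $x^*$, the ball
$\Ball(x,3\Gamma r/\alpha)$ lies where \eqref{eq:lmi} and \eqref{eq:holder}
hold, and the displayed inequalities show that it is $(\alpha^2/6)$-good. Thus
Theorem \ref{thm:cuts} applies to every stage. By \eqref{eq:nest}, the iterates
converge to some $\bar x\in K$, and $\|x-\bar x\|\le\Gamma r$ throughout.

A stage has at most $3\sqrt{AL}+1$ fast iterations. Its cuts take at most
$10A\log(1/\alpha)\le20\sqrt{AL}$ rounds. So it takes at most $24\sqrt{AL}$
rounds in all. There is nothing to prove if $\varepsilon\ge\Gamma r_0$.
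Otherwise $\varepsilon<1/\Gamma$, and it suffices to complete the stages with
$L<\log(\Gamma/\varepsilon)\le2\log(1/\varepsilon)$. Since $L$ is at least
quadrupled from one stage to the next, the total number of rounds is at most
\[
1+48\sqrt{2A\log(1/\varepsilon)}\le70\sqrt{A\log(1/\varepsilon)} .
\]

(b) Now $\R^n$ is $0$-good, so Theorem \ref{thm:cuts} applies with any $\tau$.
Let $L=\log(1/\varepsilon)$ and $\tau=\frac12\exp(-\sqrt{L/A})$. At most
$\sqrt{AL}+1$ fast iterations occur before $r\le\varepsilon r_0$, and the cuts
take at most $10A(\log(2/\gamma)+\sqrt{L/A})$ rounds.
\end{proof}

\section{A lower bound for deterministic projection methods}\label{sec:lower}

In this section a \emph{deterministic method} is any rule that names points
$q_0,q_1,\dots$, where $q_k$ may depend arbitrarily on the projections of
$q_0,\dots,q_{k-1}$ onto all the sets. Memory and computation are unrestricted.

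\begin{thm}\label{thm:lower}
(Lower bound) Let $n\ge2$ and $\Delta_0>0$. For every deterministic method there
are closed convex sets $K_1,K_2,K_3\subset\R^n$ such that $K$ is a single point
$\bar x$ with $0<\|\bar x\|\le\Delta_0$, inequality \eqref{eq:lmi} holds on
$\R^n$ with $\beta=3$, and
\[
\|q_k-\bar x\|\ge\frac{\Delta_0}{5}\,6^{-k^2/(n-1)}(85n)^{-2k}
\quad\text{for all }k\ge0 .
\]
\end{thm}

\begin{proof}
Let $n'=n-1$, and write points as $x=(x^0,x')\in\R\times\R^{n'}$. For
$c\in\R^{n'}$ put $\ell_c(x)=x^0-\ip{c}{x'}$. We construct nested intervals
$J_k=[a_k,b_k]$ of length $\Delta_k$ and nested boxes $I_k$, starting from
$J_0=[0,\Delta_0]$ and $I_0=[0,1/\sqrt{n'}]^{n'}\subset\Ball(0,1)$. The sets
will be $K_1=\R\times\{0\}$ and
\begin{equation}\label{eq:sets}
\begin{aligned}
K_2&=\{x:\ell_c(x)\le b_j\text{ for all }j\ge0\text{ and }c\in I_j\},\\
K_3&=\{x:\ell_c(x)\ge a_j\text{ for all }j\ge0\text{ and }c\in I_j\}.
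\end{aligned}
\end{equation}
Define
\[
h_k=\frac{6^{-k/n'}}{3\sqrt{n'}},\qquad\zeta_k=\frac{h_k}{4n'},\qquad
\rho_k=\frac{h_k\Delta_k}{200},\qquad\Delta_{k+1}=\zeta_{k+1}\rho_k .
\]
Then $\Delta_{k+1}\le\rho_k\le\Delta_k/600$, and
\begin{equation}\label{eq:Delta}
\Delta_k=\Delta_0\,6^{-k^2/n'}\big(7200(n')^2\big)^{-k}.
\end{equation}

Suppose $J_k$ and $I_k$ have been chosen, and the method names $q=q_k$. One of
the numbers $a_k+\Delta_k/4$ and $b_k-\Delta_k/4$ is at distance at least
$\Delta_k/4$ from $q^0$. Call it $z$, and let $J_{k+1}$ be the interval of
length $\Delta_{k+1}$ centered at $z$. Then
\begin{equation}\label{eq:gap}
\text{each of }q^0,\ a_k,\ b_k\text{ is at distance at least }
\Delta_k/5>2\rho_k\text{ from }J_{k+1}.
\end{equation}
Let $c^*=-q'/(q^0-z)$. To form $I_{k+1}$, first shrink $I_k$ about its center by
the factor $1-\frac1{2n'}$. Then divide the side with index $i\equiv k\pmod{n'}$
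into thirds, and keep an outer third farthest from $c^*_i$. Since
$(1-\frac1{2n'})^{n'}\ge\frac12$, every side of $I_k$ has length at least
$2^{-k/n'}3^{-\lceil k/n'\rceil}/\sqrt{n'}\ge h_k$. Consequently
\begin{equation}\label{eq:box}
I_{k+1}+\Ball(0,\zeta_k)\subset I_k,\qquad d(c^*,I_{k+1})\ge h_k/12 .
\end{equation}
We answer the method with the projections of $q$ onto $K_1$ and onto the two
polyhedra obtained from \eqref{eq:sets} by keeping only the indices $j\le k+1$.

\medskip
\textbf{Claim:} These answers are the projections of $q$ onto the final sets.

We treat $K_2$; the argument for $K_3$ is symmetric. Let $p$ be the answer. The
polyhedron contains $K_2$, so it suffices to show that $p\in K_2$. For this it
is enough to prove
\begin{equation}\label{eq:survive}
\ell_c(p)\le a_{k+1}\quad\text{for all }c\in I_{k+2}.
\end{equation}

Suppose first that $\|p'\|\ge\rho_k$. For $c\in I_{k+2}$, the point
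$\tilde c=c-\zeta_{k+1}p'/\|p'\|$ lies in $I_{k+1}$ by \eqref{eq:box}. So
\[
\ell_c(p)=\ell_{\tilde c}(p)-\zeta_{k+1}\|p'\|\le b_{k+1}-\Delta_{k+1}=a_{k+1}.
\]

Suppose next that $\|p'\|<\rho_k$. Then $p^0\le b_{k+1}+\rho_k$. If $p=q$, then
\eqref{eq:gap} forces $p^0<a_{k+1}-2\rho_k$, and \eqref{eq:survive} follows. We
show that $p\ne q$ is impossible. For $c\in I_0$ we have
$\ell_c(p)\le b_{k+1}+2\rho_k<b_k$, so only constraints with $j=k+1$ can be
active at $p$. The parameters $c$ of these active constraints form a convex set.
Hence, if $p\neq q$,
\[
q-p=\lambda(1,-c)\quad\text{for some }\lambda>0\text{ and }c\in I_{k+1}
\text{ with }\ell_c(p)=b_{k+1}.
\]
It follows that $|p^0-z|\le2\rho_k$, and that
\[
(q^0-z)(c-c^*)=q'+(q^0-z)c=p'+(p^0-z)c .
\]
Thus $\|c-c^*\|\le3\rho_k/(\Delta_k/4)=3h_k/50<h_k/12$, contrary to
\eqref{eq:box}. This proves the claim.

\medskip
The intervals $J_k$ shrink to a number $\bar z\in(0,\Delta_0]$, and
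\eqref{eq:sets} shows that $K$ consists of $\bar x=(\bar z,0)$ alone. By
\eqref{eq:gap}, $\|q_k-\bar x\|\ge\Delta_k/5$, and \eqref{eq:Delta} gives the
stated bound. Finally, let $\bar c\in\bigcap_kI_k$. Then $\ell_{\bar c}\le\bar z$
on $K_2$ and $\ell_{\bar c}\ge\bar z$ on $K_3$, so
$|\ell_{\bar c}(x)-\bar z|\le\sqrt2f(x)$ for every $x$. Also
$\|x'\|=d(x,K_1)\le f(x)$. Therefore $|x^0-\bar z|\le(1+\sqrt2)f(x)$, and
$\|x-\bar x\|\le3f(x)$.
\end{proof}

\begin{rem}
(Comparison with the upper bound) Consider a deterministic algorithm started at
$x_0=0$. Each round on three sets, together with an estimate reported after it,
names at most four points. By Theorem \ref{thm:lower}, there is an instance on
which the estimate $x_j$ after $j$ rounds satisfies
\[
f(x_j)\ge\tfrac1{15}\exp\big(-C(j^2/n+j\log(2n))\big)f(x_0)
\quad\text{for all }j,
\]
with an absolute constant $C$. So when $\log(1/\varepsilon)\ge2n\log^2(2n)$,
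reducing the residual by the factor $\varepsilon$ takes
$\Omega(\sqrt{n\log(1/\varepsilon)})$ rounds. On the same class, Theorem
\ref{thm:rate}(b) uses $O(\sqrt{n\log n\,\log(1/\varepsilon)}+n\log^2n)$ rounds.
It also follows that no deterministic method has an order of convergence greater
than one on all these problems. Such orders, as in \cite{CD24,Bel26}, require
additional hypotheses.
\end{rem}

\section{Conclusion}

For super-regular sets, the local metric inequality is enough for superlinear
convergence from each round to the next. For convex and prox-regular sets with
fixed $n\ge2$, $m\ge3$ and $\beta\ge3$, the optimal deterministic number of
projections is $\Theta(\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$. These
results count projections only: the constants in Algorithm \ref{alg:newton} are
very conservative, and Algorithm \ref{alg:cut} uses exact centroids, which are
expensive to compute. We have not determined whether the factor $\sqrt{\log n}$
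is necessary, or the optimal dependence on $m$ and $\beta$.

\end{document}
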